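# Wasserstein Sampling Beyond the Computational Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many vertices must an efficient sampler get wrong once sampling becomes hard? We study the hard-core model on $n$-vertex graphs of maximum degree at most $d\ge3$, at fugacity $\lambda=(1+\delta)\lambda_c(d)$ above the tree-uniqueness threshold. Error is measured by the Wasserstein distance for the Hamming metric. We compare it with the order parameter $m_d(\lambda)$ of the $d$-regular tree, which is half the difference between the occupation probabilities in its two phases.

For fixed $d$ and $\varepsilon>0$ and every sufficiently small fixed $\delta$, we give a linear-time sampler with error at most $(1+\varepsilon)m_d(\lambda)n$ on all such graphs. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time sampler achieves $(m_d(\lambda)-\varepsilon)n$ at any fixed rational $\lambda>\lambda_c(d)$. Under this assumption, the optimal error as $\delta\to0$ is
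$$(1+o(1))\,n\sqrt{6(d-1)\delta/d^3}.$$
On graphs without short odd cycles, error $(m_d(\lambda)+\varepsilon)n$ is attainable at every fixed fugacity above the threshold. We also obtain error $O(n\sqrt\delta/d)$ in polynomial time, uniformly in $d$ and in small $\delta$ that may vanish with $n$.

## 1. Introduction

When a distribution becomes hard to sample, how much of a sample can still be produced efficiently? The hard-core model is a natural place to ask, because its onset of hardness is known exactly.

For an $n$-vertex graph $G=(V,E)$, the hard-core law $\mu_{G,\lambda}$ gives an independent set $I$ probability proportional to $\lambda^{|I|}$. For maximum degree at most $d\ge3$, the threshold is
$$\lambda_c(d)=\frac{(d-1)^{d-1}}{(d-2)^d}.$$
Sampling with small total-variation error takes polynomial time below the threshold [Wei06] and at it [CCYZ25]. It is intractable at every fixed larger fugacity unless $\mathsf{NP}=\mathsf{RP}$ [Sly10, SS14, GSV16].

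Ju, Liu, and Yin [JLY26] fixed the accuracy and studied the cost at $\lambda=(1+\delta)\lambda_c(d)$. For fixed $d$ and small $\delta$, they showed that worst-case Glauber mixing takes $\exp\{\Theta(n\delta^2/d)\}$ steps, up to polynomial factors. We fix the cost and study the accuracy. Total variation cannot record a gradual loss, so we use
$$W_1(\widehat\mu,\mu)=\min\mathbb E\,|\widehat X\triangle X|,$$
where the minimum is over couplings of $\widehat X\sim\widehat\mu$ and $X\sim\mu$.

The answer involves the two phases of the infinite $d$-regular tree. Let $x^-\le x^+$ be the extreme solutions of
$$\frac{x^\pm}{1-x^\pm}=\lambda(1-x^\mp)^{d-1}.$$
The occupation probabilities in the two phases and the *order parameter* are
$$p^\pm=\frac{x^\pm(1-x^\mp)}{1-x^+x^-},\qquad m_d(\lambda)=\frac{p^+-p^-}2 .$$
The order parameter is positive exactly above the threshold. For example, $m_3(\lambda)=\sqrt{\lambda(\lambda-4)}/(2(\lambda-1))$ for $\lambda\ge4$. For fixed $d$, Section 3 shows that
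$$m_d\big((1+\delta)\lambda_c(d)\big)=(1+o(1))\sqrt{6(d-1)\delta/d^3}\qquad(\delta\downarrow0).\tag{1.1}$$

### 1.1. Main results

**Problem 1.1 (Wasserstein hard-core sampling).** Given an $n$-vertex graph $G$ of maximum degree at most $d$, output a random independent set. If its law is $\widehat\mu$, the *error* is $W_1(\widehat\mu,\mu_{G,\lambda})$.

Running times count arithmetic operations and tosses of coins with rational bias.

**The optimal error near criticality.** The main result has no assumption on the graph beyond its degree bound.

**Theorem 1.2 (Sampling on all graphs).** For every $d\ge3$ and $\varepsilon>0$ there is $\delta_0>0$ with the following property. For every fixed $0<\delta\le\delta_0$ and $\lambda=(1+\delta)\lambda_c(d)$, Problem 1.1 has a randomized $O(n)$-time algorithm with error at most $(1+\varepsilon)m_d(\lambda)n$.

The constant in the running time depends on $d,\varepsilon,\delta$ and is very large.

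**Theorem 1.3 (Hardness at every fugacity).** Fix $d\ge3$, a rational $\lambda>\lambda_c(d)$, $\varepsilon>0$, and an integer $g$. Unless $\mathsf{NP}=\mathsf{RP}$, Problem 1.1 has no randomized polynomial-time algorithm with error at most $(m_d(\lambda)-\varepsilon)n$, even on graphs with no odd cycle of length at most $g$.

Let $w_d(\lambda)$ be the infimum of those $w$ for which error $wn$ is achievable in randomized polynomial time on all graphs of maximum degree at most $d$. The two theorems and (1.1) give its leading term.

**Corollary 1.4.** Fix $d\ge3$ and assume $\mathsf{NP}\ne\mathsf{RP}$. As $\delta\downarrow0$ through the rationals,
$$w_d\big((1+\delta)\lambda_c(d)\big)=(1+o(1))\sqrt{6(d-1)\delta/d^3}.$$

Thus the tree, which locates the computational transition, also gives the leading-order error of the best efficient sampler beyond it.

**Away from criticality.** Without short odd cycles, Theorem 1.3 is tight throughout the hard regime.

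**Theorem 1.5 (Sampling without short odd cycles).** Fix $d\ge3$, a rational $\lambda>\lambda_c(d)$, and $\varepsilon>0$. There are $g$ and a randomized $O(n)$-time algorithm for Problem 1.1 with error at most $(m_d(\lambda)+\varepsilon)n$ on graphs with no odd cycle of length at most $g$.

**Vanishing distances.** At the cost of an absolute factor, $d$ and $\delta$ may depend on $n$.

**Theorem 1.6 (Degree-uniform sampling).** There are absolute constants $C,\delta_1>0$ and a randomized polynomial-time algorithm that, given a graph of maximum degree $d\ge3$ and a rational $0<\delta\le\delta_1$, has error at most $Cn\sqrt\delta/d$ at fugacity $(1+\delta)\lambda_c(d)$.

### 1.2. Related work

**Hardness beyond uniqueness.** Galanis, Štefankovič, and Vigoda [GSV20] showed that the expected size of a hard-core sample is hard to approximate within some constant factor above the threshold. Since size is $1$-Lipschitz, this gives a linear lower bound on the error, without identifying its constant. Theorem 1.3 uses Sly's gadgets [Sly10] and copies one hard bit to almost all vertices. The latter idea comes from work on Hamming approximation of $\mathsf{NP}$ witnesses [FLN00, SY13].

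**Sampling by localization.** El Alaoui, Montanari, and Sellke [EMS22] used stochastic localization to sample the high-temperature Sherrington–Kirkpatrick model with error $o(n)$. In our setting a linear error is unavoidable. Our localization modifies field dynamics [CFYZ21, CE22], and its transport estimates use the recursive couplings of [CZ23, CF24].

**Marginal response.** Weitz [Wei06] proved that the regular tree maximizes boundary influence, and Lemma 3.1 is a form of his theorem. Theorem 1.5 combines it with the bounding chain of [HN98, Hub04]. The closest precursor of Theorem 1.2 is [JLY26, Lemma 2.2]: fields of size $H$ move a marginal by $O(\lambda(\sqrt\delta+H^{1/3}))$. Theorem 1.6 uses that bound directly. Theorem 1.2 needs its sharp constants, for models in which some fugacities lie far above the threshold.

## 2. Proof outline

We deduce Theorem 1.2 from two elementary lemmas and a stability estimate, which is proved in Section 4. Throughout, $\lambda_c=\lambda_c(d)$ and
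$$D=d-1,\qquad\theta=\frac1D,\qquad\kappa=\frac{1-\theta}2,\qquad\gamma=\frac{1-\theta^2}{48},\qquad t=\log(1+\delta).$$
In this notation, (1.1) reads $m_d(\lambda)\sim\sqrt{\kappa t/\gamma}/(2d)$.

Distances and balls $B(v,r)$ always refer to $G$. Fugacities may vary by vertex, and fugacity zero amounts to deletion. For $u\in A\subseteq V$, let $x(A,u)$ be the occupation probability of $u$ in $G[A]$. Let $W(A,u)$ be the $W_1$ distance between the laws on $G[A]$ conditioned on $u$ being occupied and being vacant.

### 2.1. Localization with hidden fields

A localization sampler reveals noisy information about a sample until the posterior is easy. Above the threshold, it cannot compute the probabilities of the observations. We let the sampler choose these probabilities and adjust the observation to match.

**Lemma 2.1 (An observation with prescribed probability).** Let $X$ have a hard-core law with $p=\Pr(X_v=1)>0$. Let $0\le b\le1$ and $q>0$, and suppose $\alpha=q/(b+p)\le1/4$. Given $X$, toss a coin with heads probability $\alpha(b+X_v)$. Then heads has probability $q$, and $X$ has a hard-core law given either outcome. Heads multiplies $\lambda_v$ by $\beta=1+1/b$, or pins $v$ occupied if $b=0$. Tails multiplies $\lambda_v$ by
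$$\frac{1-\alpha(b+1)}{1-\alpha b}=e^{-\alpha+O(\alpha^2)}.$$

*Proof.* Apply Bayes' rule. ∎

The sampler does not know $p$, so it does not know the posterior fugacity after tails. Its error is therefore a small hidden field. Once the posterior is subcritical, the next lemma converts this field into Wasserstein error.

**Lemma 2.2 (Transport).**

1. The laws for two positive fugacity vectors $\boldsymbol\lambda,\boldsymbol\lambda'$ are at distance at most
$$\sum_v\big|\log(\lambda_v/\lambda'_v)\big|\,\sup\,x(V,v)(1-x(V,v))\,W(V,v),$$
where the supremum is over vectors lying coordinatewise between them.
2. Suppose the vertices are pinned one at a time, each using a marginal with error at most $\varepsilon_1$. If $W(A,v)\le W_*$ for every pair that can arise, the output has error at most $n\varepsilon_1W_*$.

*Proof.* Changing the marginal of $v$ by $z$, while keeping both conditional laws, moves the law by at most $|z|W(A,v)$. For (1), change one fugacity at a time and use $\partial x/\partial\log\lambda_v=x(1-x)$. For (2), compare consecutive hybrids that use approximate marginals for the first $i$ vertices and exact marginals afterwards. ∎

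### 2.2. Marks of strength $d-1$

The following calculation motivates the choice of $b$. Suppose the fugacity is near $\lambda_ce^\tau$, the fields are uncertain by $H$, and the log odds in the tree recursion are uncertain by $\Delta$. To leading order, one level of the recursion changes $\Delta$ by
$$\kappa\tau\Delta+H-\gamma\Delta^3,$$
and a marginal is uncertain by $\Delta/d$. Lowering $\tau$ by $s$ through Lemma 2.1 adds $s\Delta/(d(b+p))$ to $H$. At the critical marginal $p=1/d$, the two effects cancel exactly when $\beta=d-1$.

The price is that heads *marks* a vertex with fugacity about $\beta\lambda_c$. Remarkably, an isolated mark makes the critical recursion contract as soon as $\beta>d-1$ (Lemma 4.1). The agreement of these two values gives the sharp constant.

**Definition 2.3.** Fix $\beta>D$ and a radius $R$.

- A vertex $v$ is *regular* if $B(v,R)$ induces a tree and all its vertices have degree $d$ in $G$.
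- A *marking* is a set $S$ of regular vertices at pairwise distances greater than $R$. A vertex is *active* if it is regular and at distance greater than $R$ from $S$.
- The *field* of a fugacity vector is $h_v=\log(\lambda_v/\lambda_c)-\mathbf 1_S(v)\log\beta$. The vector is *$(\tau,T)$-bounded* on a set if $|h_v|\le T$ throughout the set and $h_v\le\tau$ at its active vertices.
- A pair $(A,v)$ is *sequential* if it can arise as the residual graph and next vertex when vertices are pinned one at a time, marks first.

**Proposition 2.4 (Stability with marks).** Fix $d\ge3$, $\beta>D$, and $0<\eta<1/10$. There are $R,C,T_0>0$ such that the following holds for $0<T\le T_0$, $|\tau|\le T$, every graph of maximum degree at most $d$, and every marking. Put $a=\kappa\tau+\eta T$.

1. Let $\Delta>0$ and $0\le H\le T\Delta$ satisfy
$$a\Delta+(1+\eta)H<(1-\eta)\gamma\Delta^3.\tag{2.1}$$
There is a radius $\ell$, independent of the graph and marking, with the following property. Suppose two nonnegative fugacity vectors are $(\tau,T)$-bounded on $B(v,\ell)$ and their fields differ there by at most $H$. Then their marginals satisfy $|x(A,v)-x'(A,v)|\le C\Delta$ for sequential pairs. If $v$ is active, then
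$$|x(V,v)-1/d|\le\eta,\qquad|x(V,v)-x'(V,v)|\le(1+\eta)\Delta/d.$$
2. Suppose $a<0$ and the fugacity vector is $(\tau,T)$-bounded on $V$. Then $W(A,v)\le C/|a|$ whenever $A=V$ or $(A,v)$ is sequential. If $v$ is active, then
$$x(V,v)(1-x(V,v))\,W(V,v)\le\frac{1+\eta}{d|a|}.$$

### 2.3. The sampler

*Proof of Theorem 1.2.* Assume $\varepsilon<1$. Put $K=\lceil1/\varepsilon\rceil+1$, and choose $\eta$ sufficiently small in terms of $d$ and $\varepsilon/K$. Set $\beta=D+\eta$ and $b=1/(\beta-1)$, and take $R,C$ from Proposition 2.4. In this proof, $O(\cdot)$ depends only on $d$, and $o(\cdot)$ refers to $t\to0$ with these choices fixed. Define
$$T=2Kt,\quad J=\lceil1/t\rceil,\quad s=\frac{Kt}J,\quad\Delta=(1+\varepsilon)\sqrt{\kappa t/\gamma},\quad\nu=(1+C_0\eta)\frac{\kappa\Delta}2,$$
where $C_0=C_0(d)$ is sufficiently large. Let $\ell$ be the largest radius needed in the finitely many applications of Proposition 2.4(1) below.

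**The algorithm.** Keep a marking $S$, initially empty, and a nominal field $\widehat h$, initially equal to $t$ everywhere. Let
$$\mathcal B=\{h:\ |h_u-\widehat h_u|\le\nu(t-\widehat h_u)\text{ for all }u\}.$$

1. Sweep through the vertices $J$ times. At each currently active $v$, let $\widehat p$ be the midpoint of the extreme values of $x(A,v)$ over $h\in\mathcal B$ and $B(v,\ell)\subseteq A\subseteq B(v,\ell+1)$. With probability $q=s(b+\widehat p)$, add $v$ to $S$. Otherwise decrease $\widehat h_v$ by $s$.
2. Using the field $\widehat h$, pin the vertices one at a time, marks first. Compute each marginal in the residual graph restricted to the ball of radius $\ell$.

Every probability is determined by one of finitely many local configurations, so it can be read from a fixed table. Rounding the entries within $s^2$ is absorbed by the error terms below. The running time is $O(n)$.

**The hidden field stays in $\mathcal B$.** Draw $X\sim\mu_{G,\lambda}$ and realize the coins of step 1 by Lemma 2.1. Given the history, $X$ has a hard-core law with marking $S$ and some field $h$. We prove by induction that $h\in\mathcal B$.

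Suppose $i$ sweeps are complete. An active vertex has always been active, so its nominal field is at most $t-is$. Thus all fields in $\mathcal B$ are $(\tau,T)$-bounded and differ by at most $H$, where
$$\tau=t-is+\nu(i+1)s,\qquad H=2\nu(i+1)s\le T\Delta.$$
The leading terms in $is$ cancel, giving
$$a+(1+\eta)H/\Delta=\kappa t+O(\eta Kt)+o(t)<(1-\eta)(1+\varepsilon)^2\kappa t.$$
This is (2.1).

Let $p$ be the true posterior marginal of $v$. Conditioning outside $B(v,\ell+1)$ shows that $p$ lies between the two values defining $\widehat p$. Hence
$$|\widehat p-p|\le(1+\eta)\Delta/(2d),\qquad d(b+p)=(1+O(\eta))/\kappa.$$
Heads changes neither $h_v$ nor $\widehat h_v$. Tails decreases $h_v$ by
$$s\Big(1+\frac{\widehat p-p}{b+p}\Big)+O(s^2).$$
This is within $\nu s$ of $s$, because $C_0$ is large and $s=o(\Delta)$. The induction is complete.

**The error.** After step 1, all fields in $\mathcal B$ are $(\tau,T)$-bounded with $\tau=t-Kt+\nu Kt$. Thus
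$$a=-(1+O(\eta)+o(1))\,\kappa(K-1)t,\qquad|h_v-\widehat h_v|\le\nu Kt.$$
Apply Lemma 2.2(1) to $h$ and $\widehat h$, using Proposition 2.4(2). The active vertices contribute at most
$$n\nu Kt\,\frac{1+\eta}{d|a|}=(1+O(\eta)+o(1))\,\frac K{K-1}\cdot\frac{n\Delta}{2d}.$$
Vertices that are not regular have $h_v=\widehat h_v$. Every other vertex is within distance $R$ of $S$ and contributes $O(C\Delta)$. Since $\mathbb E|S|\le2Ktn$, these contribute $o(n\Delta)$ in expectation.

For step 2, use Proposition 2.4(1) with $H=0$ and $t^2$ in place of $\Delta$. By Lemma 2.2(2), this step adds error $O(C^2nt)=o(n\Delta)$. Averaging over the history and using (1.1), the total error is at most $(1+\varepsilon)^3m_d(\lambda)n$ for small $t$. Rescale $\varepsilon$. ∎

## 3. Preliminaries

**The tree recursion.** Let $u_1,\dots,u_q$ be the neighbors of $u$ in $A$, in a fixed order, and put $A_i=A\setminus\{u,u_1,\dots,u_{i-1}\}$. The *children* of $(A,u)$ are the pairs $(A_i,u_i)$. A *cavity* is a pair with at most $D$ children, so every child is a cavity. Write $x_u=x(A,u)$ and $x_i=x(A_i,u_i)$. Then
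$$\frac{x_u}{1-x_u}=\lambda_u\prod_i(1-x_i),\qquad W(A,u)\le1+\sum_ix_iW(A_i,u_i).\tag{3.1}$$
The identity is Weitz's recursion [Wei06]. For the inequality, pass from the law on $A_1$ to the law on $A_{q+1}$ by conditioning the $u_i$ to be vacant in turn.

We use the potential of [LLY13], normalized as
$$y(x)=2\sqrt D\big(\operatorname{artanh}\sqrt x-\operatorname{artanh}\sqrt\theta\big).$$
It satisfies $dy=\sqrt{Dx}\;d\log\frac x{1-x}$, so
$$\frac{\partial y_u}{\partial y_i}=-\sqrt{x_ux_i},\qquad\frac{\partial y_u}{\partial\log\lambda_u}=\sqrt{Dx_u}.\tag{3.2}$$

Let $\varphi_h(z)$ be the probability with odds $\lambda_ce^h(1-z)^D$, and put $\Lambda_h(z)=D\sqrt{z\varphi_h(z)}$. At a cavity with $q$ children and fugacity $\lambda_ce^h$, Cauchy–Schwarz and AM–GM give
$$\sum_i\sqrt{x_ux_i}\le\sqrt{q/D}\;\Lambda_h(\bar x),\qquad\bar x=\frac1D\sum_ix_i.\tag{3.3}$$
The function $\Lambda_0$ is strictly log-concave, with a stationary point at $\theta$ where it equals one. Hence $\Lambda_h\le e^{|h|}$. Near that point, with $y=y(z)$,
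$$\Lambda_h(z)=1+\kappa h-12\gamma y^2+O(|y|^3+|hy|+h^2).\tag{3.4}$$
To verify this, let the log odds of $z$ exceed those of $\theta$ by $\xi=y+O(y^2)$. Then $\log(Dz)=(1-\theta)\xi-\frac12\theta(1-\theta)\xi^2+O(|\xi|^3)$. Apply the same expansion to $\varphi_h(z)$, whose excess is $h-\xi-\frac12(1-\theta)\xi^2+O(|\xi|^3)$, and average the two.

**Proof of (1.1).** As $t\downarrow0$, both $x^\pm$ tend to $\theta$. In the coordinate $y$, the map $\varphi_t$ has derivative $-\Lambda_t$ and exchanges $y^\pm=y(x^\pm)$. So $\Lambda_t$ has average one on $[y^-,y^+]$. With $\Delta=y^+-y^-$, first-order expansion gives $y^++y^-=O(t+\Delta^2)$. Averaging (3.4) now gives $\gamma\Delta^2\sim\kappa t$. Finally,
$$p^+-p^-=\frac{x^+-x^-}{1-x^+x^-}\sim\frac{\theta(1-\theta)\Delta}{1-\theta^2}=\frac\Delta d.$$

**Two-step symmetrization.** We follow [LL15] and [JLY26, Section 4.3]. Put $\phi(\xi)=\log(1+e^\xi)$, $f_\lambda=\log\lambda-D\phi$, and $F_\lambda=f_\lambda\circ f_\lambda$. For $s\ge0$, $\phi(\xi+s)$ is a concave function of $\phi(\xi)$. Thus, when $\sum_j\phi(\xi_j)$ is fixed, $\sum_j\phi(\xi_j+s)$ is largest for equal $\xi_j$.

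Compare a cavity at fugacities $\lambda$ and $\lambda'$. Suppose the log odds of each grandchild increase by at most $s$. Symmetrizing below each child shows that the log odds of the cavity increase by at most
$$\sup_\xi\,\big[F_{\lambda'}(\xi+s)-F_\lambda(\xi)\big].\tag{3.5}$$
Here missing grandchildren have log odds $-\infty$, and a missing child corresponds to $\xi=+\infty$.

**Lemma 3.1 (The regular tree is extremal; cf. [Wei06]).** Fix $\lambda\ge\lambda_c$ and $\varepsilon>0$. There is $\ell$ such that, on any graph of maximum degree at most $d$, two fugacity vectors equal to $\lambda$ on $B(v,\ell)$ give marginals at $v$ within $2m_d(\lambda)+\varepsilon$ of each other.

*Proof.* Drop the subscript $\lambda$. Let $\xi^\pm$ be the log odds of $x^\pm$, and put $s_*=\xi^+-\xi^-$. The derivative of $\log F'$ has the sign of $e^{-\xi}-D(1-\phi'(f(\xi)))$, which is strictly decreasing. So $F'$ is strictly unimodal.

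Since $f$ exchanges $\xi^\pm$, we have $F'(\xi^+)=F'(\xi^-)$. Hence $[\xi^-,\xi^+]$ is a superlevel set of $F'$ on which $F'$ has average one. At $\lambda_c$, it is the single point where $F'=\Lambda_0^2$ equals one. Therefore (3.5), with $\lambda'=\lambda$, is less than $s$ for all $s>s_*$. The largest log-odds difference at a cavity is finite and nonincreasing in $\ell\ge1$, so its limit is at most $s_*$.

At the root, let $P(\xi)$ have odds $\lambda(1+e^\xi)^{-d}$. Symmetrization bounds the limiting marginal difference by $\sup_\xi[P(\xi)-P(\xi+s_*)]$. The derivative of $\log(-P')$ has the sign of the decreasing function $e^{-\xi}-d(1-2P)$, and $-P'(\xi^\pm)=dp^+p^-$. The supremum is thus attained at $\xi^-$ and equals $p^+-p^-$. ∎

Apply the lemma at $\lambda_c$ to recursion trees, and use continuity in finitely many fugacities. We obtain numbers $\zeta_i\to0$ with the following property, for $T$ sufficiently small in terms of $i$.

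> **(U)** If two recursion trees have the same shape through generation $i$, and all fugacities before generation $i$ lie in $[e^{-T}\lambda_c,e^T\lambda_c]$, then their root marginals differ by at most $\zeta_i$.

In particular, if these generations are complete, the root marginal is within $\zeta_i$ of $\theta$ for a cavity, and within $\zeta_i$ of $1/d$ for a root with $d$ children.

## 4. Stability with marked vertices

We prove Proposition 2.4 by a dichotomy. A window of the recursion either contains a mark or a missing child and contracts by a fixed factor, or it is a piece of the regular tree and (3.4) applies.

Constants $c,C$ depend only on $d,\beta$ until the final proof. Subscripted constants may depend on scales already chosen. The scales are chosen in the order $j,k,r,R,N,\rho,L$, and $T_0$ is chosen last.

### 4.1. A single mark

Consider a path $w_0,w_1,\dots$ going up the $D$-ary tree. Give $w_0$ fugacity $\beta\lambda_c$ and the other path vertices fugacity $\lambda_c$. Give every child off the path marginal $\theta$, and let $x_i$ be the resulting marginal at $w_i$. Weight each edge by the absolute derivative in (3.2). The total weight $\Sigma_i$ of paths from $w_i$ to the off-path children satisfies
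$$\Sigma_0=\sqrt{Dx_0},\qquad\Sigma_{i+1}=\sqrt{x_{i+1}x_i}\,\Sigma_i+(D-1)\sqrt{x_{i+1}\theta}.$$

**Lemma 4.1 (A strong mark contracts).** If $\beta>D$, then $\Sigma_j<1$ for some $j$.

*Proof.* Put $e_0=D(\beta-1)/(D+\beta)$, $e_i=(-\theta)^ie_0$, and $Z_i=1+e_i>0$. Then $Z_0/Z_1=\beta$ and $Z_{i+2}=(1-\theta)Z_{i+1}+\theta Z_i$. Induction in (3.1) gives
$$x_i=\theta\frac{Z_i}{Z_{i+2}},\qquad1-x_i=(1-\theta)\frac{Z_{i+1}}{Z_{i+2}}.$$
Set $Y_i=Z_{i+1}\sqrt{Z_iZ_{i+2}}\;\Sigma_i$. The recursion becomes
$$Y_0=Z_0Z_1,\qquad Y_{i+1}=\theta Y_i+(1-\theta)Z_{i+1}Z_{i+2},$$
with solution
$$Y_i=1+\tfrac12(1-\theta)^2e_i+\theta^2e_i^2+e_0(1+\theta)(\kappa-\theta e_0)\theta^i.$$
Since $Z_{i+1}\sqrt{Z_iZ_{i+2}}=1+\frac12(1-\theta)^2e_i+O(\theta^{2i})$, we get
$$\Sigma_i=1+e_0(1+\theta)(\kappa-\theta e_0)\theta^i+O(\theta^{2i}).$$
The quantity $\theta e_0$ increases with $\beta$ and equals $\kappa$ at $\beta=D$. ∎

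### 4.2. Response and transport

We treat both parts of the propos: at once, using a quantity $\Phi$, a source $\sigma$, and a cubic coefficient $\gamma'$.

| Case | $\Phi(A,u)$ | $\sigma$ | $\gamma'$ |
|---|---|---|---|
| Response | $\lvert y(x(A,u))-y(x'(A,u))\rvert$ | $H$ | $\gamma$ |
| Transport | $\sqrt{Dx(A,u)}\,W(A,u)$ | $1$ | $0$ |

In the transport case, take the two fugacity vectors to be equal. Each estimate below needs the hypotheses on the fields only within a bounded distance of $u$. All marginals in that region lie in $[c,1-c]$.

Join the two values of $(\log\lambda_u,y_1,\dots,y_q)$ by a segment. Let $\omega_i$ and $\omega_0$ be the averages of $\sqrt{x_ux_i}$ and $\sqrt{Dx_u}$ along it. By (3.1) and (3.2),
$$\Phi(A,u)\le\sum_{i\ge1}\omega_i\Phi(A_i,u_i)+\omega_0\sigma,\qquad c\le\omega_i\le1\ \ (i\ge1),\qquad\omega_0\le\sqrt D.\tag{4.1}$$
At an unmarked cavity with $q$ children, (3.3) gives
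$$\sum_{i\ge1}\omega_i\le e^T\sqrt{q/D}.\tag{4.2}$$

The recursion deletes vertices, and it may later return to a mark whose neighborhood it has damaged. Lemma 4.1 would then fail to apply. We prevent this by conditioning on the mark once the recursion has moved away from it.

**Lemma 4.2 (Removing a distant mark).** Suppose $u,w\in A$ are at distance $r$, and no mark is closer to $u$. Then, for $A^*=A$ or $A^*=A\setminus\{u\}$,
$$\Phi(A,u)\le(1+C\zeta_{r-2})\max\{\Phi(A\setminus\{w\},u),\Phi(A\setminus B(w,1),u)\}+C\zeta_{r-2}\Phi(A^*,w).$$

*Proof.* Write $x=(1-z)x^0+zx^1$, where $z=x(A,w)$ and $x^0,x^1$ are the marginals of $u$ given the spin of $w$. By (U), $|x^1-x^0|\le\zeta_{r-2}$, and likewise for the second vector.

For response,
$$|x-x'|\le\max_{i=0,1}|x^i-(x^i)'|+\zeta_{r-2}|z-z'|.$$
The divided differences of $y$ at the pairs $(x,x')$ and $(x^i,(x^i)')$ agree within a factor $1+C\zeta_{r-2}$. This proves the claim.

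For transport, let $z_0,z_1$ be the marginals of $w$ given the spin of $u$. First change the conditioning at $u$, and then the mixture weights at $w$:
$$W(A,u)\le\max\{W(A\setminus\{w\},u),W(A\setminus B(w,1),u)\}+|z_1-z_0|\,W(A\setminus\{u\},w).\tag{4.3}$$
Now use $x(1-x)(z_1-z_0)=z(1-z)(x^1-x^0)$. ∎

Inequality (4.3) holds for any distinct $u,w\in A$, with the second entry of the maximum omitted when they are adjacent.

### 4.3. Passing a mark

Call $(A,u)$ *clean* if every mark $w\in A$ satisfies $B(w,k)\subseteq A$ and $\operatorname{dist}(u,w)>k$. A clean cavity is an *entrance* if $\operatorname{dist}(u,w)=k+1$ for some such $w$. The children of any other clean cavity are clean.

**Lemma 4.3.** There are $k,r$ and $c_1,C_1>0$ such that the following holds for $R\ge2r$ and small $T$. If $(A,u)$ is an entrance and $\Phi\le M$ on clean cavities within distance $2r$ of $u$, then
$$\Phi(A,u)\le(1-c_1)M+C_1\sigma.$$

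*Proof.* Let $w$ be the mark and take $r\ge k+2$. Expand (4.1), stopping each branch when it reaches distance $r$ from $w$. Since $B(w,R)$ is a tree, every branch stops within $2r$ steps. All deleted vertices are within distance $r$ of $w$, so they are at distance greater than $r$ from other marks.

**The leaves.** A leaf whose set does not contain $w$ is clean. At any other leaf, apply Lemma 4.2. The two pairs in its maximum are clean cavities, as are the children of $(A^*,w)$. By (4.1), every leaf therefore satisfies
$$\Phi\le(1+C\zeta_{r-2})M+C\sigma.$$

**Their total weight.** Because $B(w,k)\subseteq A$, the expansion contains the path from $u$ to $w$. Call its last vertices $w_j,\dots,w_0=w$, with $j$ from Lemma 4.1. Each off-path child of these vertices has $k-j-1$ complete unmarked generations below it. By (U), its marginals are within $\zeta_{k-j-1}$ of $\theta$.

For large $k$ and small $T$, continuity bounds the total weight from $w_j$ to these children by $(1+\Sigma_j)/2$. The weight reaching $w_j$ is at least $c^{k+1}$, and (4.2) applies to all nodes other than $w_0,\dots,w_j$. So the total leaf weight is at most
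$$e^{2rT}-c^{k+1}(1-\Sigma_j)/2.$$
The deficit does not depend on $r$. Choose $r$ so that $C\zeta_{r-2}$ is small compared with it, and then take $T$ small. The source terms sum to at most $C_1\sigma$. ∎

### 4.4. The block inequality

Fix $R\ge2r$, large enough that $\zeta_{R-1}$ is sufficiently small compared with $\eta$.

**Lemma 4.4.** There are $N,L',c_2>0$ such that the following holds for small $T$. Suppose $(A,u)$ is a clean cavity, $\Phi\le M$ on clean cavities within distance $L'$ of $u$, and $\sigma\le TM$. Then
$$\Phi(A,u)\le\max\Big\{(1-c_2)M,\ \ M+N\big[aM+(1+\tfrac\eta2)\sigma-(1-\eta)\gamma'M^3\big]\Big\}.$$

*Proof.* Take $\eta_0$ sufficiently small compared with $\eta$, and $N\ge(R+1)/\eta_0$. Choose $\rho>0$ small, and then $L\ge2(N+R+1)$ large. Put $L'=L+2r$. Expand (4.1) for $L$ generations, stopping at entrances. Every node is a clean cavity, and so is unmarked.

**An entrance or a missing child.** Suppose some node is an entrance, or some expanded node has fewer than $D$ children. That node receives weight at least $c^L$ and loses a fixed fraction of it, by Lemma 4.3 or (4.2). Thus
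$$\Phi(A,u)\le(e^{LT}-c_3)M+C_3\sigma.$$
For small $T$, this gives the first alternative.

**A complete window.** Otherwise the nodes correspond to all nonbacktracking walks in $G$ of length at most $L$ that start with an edge from $u$ to a child. All these walks are self-avoiding.

Two distinct such walks of length at most $L/2$ cannot have the same endpoint. If they did, we could remove their common final segment, follow one, and return along the other. This would give such a walk that returns to $u$. Consequently, every vertex in generations $R+1,\dots,N$ has a regular $R$-ball with no marks, and is active.

By (U), all marginals through generation $N$ are within $\zeta_{L-N}$ of $\theta$. In the response case with $M>\rho$, this gives $\Phi\le\rho/2\le M/2$ for large $L$. So assume $M\le\rho$ in that case.

**One generation.** Consider a node before generation $N$. Suppose its fields are at most $\tau'$, where $|\tau'|\le T$, and its children satisfy $\Phi\le M'$, where $M'\le2M$. We claim that
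$$\Phi\le M'+(\kappa\tau'+\eta_0T)M'+(1+\eta_0)\sigma-(1-6\eta_0)\gamma'(M')^3.\tag{4.4}$$
For large $L$ and small $T$, we have $\omega_0\le1+\eta_0$. Equations (3.3) and (3.4) also give
$$\sum_{i\ge1}\omega_i\le1+\kappa\tau'+\eta_0T-12(1-\eta_0)\gamma\int_0^1y(\bar x)^2,$$
where the integral is along the segment. This proves (4.4) for transport.

For response, let $\bar z$ be the mean of the signed differences $z_i=y_i'-y_i$. Each $\omega_i$ is arbitrarily close to $\theta$. If $|\bar z|\le(1-\eta_0)M'$, then $|\sum_i\omega_iz_i|\le(1-\eta_0/2)M'$, which implies (4.4) for small $T$ and $\rho$. Otherwise $y(\bar x)$ moves monotonically along the segment at speed at least $(1-2\eta_0)M'$. The integral is then at least $(1-2\eta_0)^2(M')^2/12$, and (4.4) follows again.

**Summing over generations.** Apply (4.4) upward from generation $N$, starting with $M'=M$. Use $\tau'=\tau$ in generations greater than $R$, and $\tau'=T$ in the others. The successive bounds stay within a factor $1+O(N(T+\gamma'\rho^2))$ of $M$, so within $1\pm\eta_0$. Since $R+1\le\eta_0N$, summing the increments gives
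$$\Phi(A,u)\le M+N\big[(\kappa\tau+O(\eta_0)T)M+(1+\eta_0)\sigma-(1-O(\eta_0))\gamma'M^3\big].$$
This implies the second alternative. ∎

*Proof of Proposition 2.4.* First consider clean cavities.

For (1), the function $a+(1+\eta)H/M-(1-\eta)\gamma M^2$ decreases in $M$ and is negative at $\Delta$. So Lemma 4.4 improves any bound $M\ge\Delta$ by a fixed factor, while shrinking its domain by distance $L'$. Start from the trivial constant bound and iterate a bounded number of times. For large $\ell$, we obtain $\Phi\le M_*:=\Delta$ on clean cavities at neighbors of $v$.

For (2), put $M_*=(1+\eta/2)/|a|$. Since $|a|\le T$, we have $TM_*\ge1$. If the maximum of $\Phi$ over clean cavities exceeded $M_*$, Lemma 4.4 would make it strictly smaller than itself.

A sequential pair has clean children, and so does $(V,v)$ when $\operatorname{dist}(v,S)\ge k+2$ or $v\in S$. For these pairs, (4.1) gives the bounds involving $C$. For any other $v$, apply (4.3) with the nearby mark $w$. All pairs on its right side have clean children.

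Finally, let $v$ be active. By (U), $x=x(V,v)$ is close to $1/d$ and the marginals of its $d$ children are close to $\theta$. Thus (4.1) bounds $\Phi(V,v)$ by $\sqrt{d/D}\,M_*$, up to a factor that tends to one as $\zeta_{R-1},T\to0$. In both cases, the quantity to be bounded is $\Phi$ times $x(1-x)/\sqrt{Dx}$, evaluated at a point near $1/d$. At $x=1/d$, this factor is $\sqrt{D/d}\,/d$. The stated estimates follow. ∎

## 5. Samplers away from criticality and at growing degree

### 5.1. Graphs without short odd cycles

*Proof of Theorem 1.5.* Take $\ell$ from Lemma 3.1 and put $g=2\ell+5$. Start from $\underline X=0$ and $\overline X=1$. Perform $J$ sweeps through the vertices in a fixed order. At $u$, toss a coin $c\in\{0,1\}$ of mean $\lambda/(1+\lambda)$ and set
$$\overline X_u\leftarrow c\prod_{w\sim u}(1-\underline X_w),\qquad\underline X_u\leftarrow c\prod_{w\sim u}(1-\overline X_w).$$
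A stationary hard-core chain $X$ using the same coins satisfies $\underline X\le X\le\overline X$.

Fix $v$. Freezing all vertices outside $B(v,\ell+1)$ at their initial values can only widen these intervals. The ball $B(v,\ell+2)$ is bipartite. In the frozen process, take $\overline X$ on the side of $v$ and $\underline X$ on the other side. This is a heat-bath chain on $B(v,\ell+1)$ with a fixed boundary condition, and so is the opposite choice.

Each chain forgets its initial state during a sweep in which all coins in the ball are zero. Thus both are within $\varepsilon/2$ of stationarity for some $J=J(d,\lambda,\varepsilon)$. By Lemma 3.1,
$$\Pr(\underline X_v\ne\overline X_v)\le2m_d(\lambda)+2\varepsilon.$$

Let $Y_v$ be a fair choice between $\underline X_v$ and $\overline X_v$. Then $\mathbb E|Y\triangle X|\le(m_d(\lambda)+\varepsilon)n$. Delete from $Y$ the endpoints of a maximal matching in $G[Y]$. The result is an independent set. Each matched edge has at most one endpoint in $X$, so the distance to $X$ does not increase. ∎

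### 5.2. Uniformity in the degree and distance

All constants in this subsection are absolute, and $t$ is small. We use three results of [JLY26].

- **(a)** For $|\tau|\le2^{-18}$ and $0<H\le2^{-27}$, multiplying the fugacities of $\mu_{G,\lambda_ce^\tau}$ by factors in $[e^{-H},e^H]$ changes each marginal by $O(\lambda_c(\sqrt{|\tau|}+H^{1/3}))$ (Lemma 2.2 there).
- **(b)** With $u(\xi)=\min\{|\xi+\log(D-1)|,1\}$, one has $F_{\lambda_c}'(\xi)\le1-u(\xi)^2/360$ (Appendix A.1.2 there).
- **(c)** Approximate counting at $\lambda_c$, and total-variation sampling at fugacities up to $(1+\min\{n^{-1/2},2^{-18}\})\lambda_c$, take randomized polynomial time uniformly in $d$ (Theorems 1.3 and 2.6 and Section 5.2 there).

**Lemma 5.1.** If $|\tau|\le t$, the marginals at fugacities $\lambda_ce^\tau$ and $\lambda_c$ agree within a factor $1+O(\sqrt t)$.

*Proof.* The derivative of $F_{\lambda_ce^\tau}(\xi)$ in $\tau$ is $1-D\phi'(f_{\lambda_ce^\tau}(\xi))$. It vanishes at the critical point. It is also bounded and Lipschitz in $(\tau,\xi)$, because $D\lambda_c\le8$ and $F_{\lambda_ce^\tau}'\le e^{2t}$. Therefore
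$$|F_{\lambda_ce^\tau}(\xi)-F_{\lambda_c}(\xi)|\le Ct\,(u(\xi)+t).$$
By (b), $F_{\lambda_c}(\xi+s)-F_{\lambda_c}(\xi)\le s-cs^2(u(\xi)+s)$ for $0\le s\le1$. If $s$ is a sufficiently large constant times $\sqrt t$, then (3.5) is at most $s$ for both orders of the fugacities. Induction bounds the log-odds difference at every cavity by $s$. At the root it is at most $t+d\lambda_ce^ts=O(\sqrt t)$. ∎

*Proof of Theorem 1.6.* If $\delta\le n^{-1/2}$, use (c) with total-variation error $\sqrt\delta/d$. Otherwise use the sweeps of Section 2.3 with $b=0$, $J=\lceil1/t\rceil$, and $s=2t/J$. Heads now pins a vertex occupied, and every vertex of the residual graph is updated. Let $\widehat p$ estimate the marginal at fugacity $\lambda_c$ in that graph, within relative error $\sqrt t$. By (c), all these estimates can be made accurate except with probability $n^{-2}$, which contributes negligible error.

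We maintain $|h_v-\widehat h_v|\le K\sqrt t\,(t-\widehat h_v)$ for a large constant $K$. Under this invariant, $h$ is within $2Kt^{3/2}+s$ of a constant in $[-t,t]$. Every marginal is $\Theta(\lambda_c)$. Hence (a) and Lemma 5.1 give
$$|\widehat p/p-1|\le C(1+K^{1/3})\sqrt t\le K\sqrt t/2.$$
By Lemma 2.1, the invariant persists.

At the end, $\widehat h=-t$ and $\|h-\widehat h\|_\infty\le2Kt^{3/2}$. Sample the residual graph at fugacity $\lambda_ce^{-t}$ using (c), and add the pinned vertices.

For $h\le-t/2$ we have $\Lambda_h\le e^{-t/20}$, since $\varphi_h\le4/5$. Thus (3.1) and (3.3) give $\sqrt{Dx}\,W=O(1/t)$ on cavities. Since $Dx=\Theta(1)$, we get $W=O(1/t)$ at all pairs. Lemma 2.2(1) bounds the error by $O(n\cdot t^{3/2}\cdot\lambda_c/t)=O(n\sqrt\delta/d)$. Inverse-polynomial numerical precision suffices throughout. ∎

## 6. Hardness beyond the order parameter

### 6.1. Phase gadgets

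Fix $d\ge3$ and $\lambda>\lambda_c$. We use the gadget of [Sly10, Theorem 2.1], extended to all such parameters in [GGSVY14, GSV16].

Given $N$, a randomized polynomial-time construction produces a bipartite graph of maximum degree $d$ with $(1+o(1))N$ vertices on each side. It arises from a union of $d$ uniform perfect matchings by changing $o(N)$ vertices and edges. Its two sides contain sets $\mathcal T^+,\mathcal T^-$ of *terminals* of degree $d-1$. Each set has size $o(N)$ and at least $N^\vartheta$, for a constant $\vartheta>0$. The *phase* of a configuration is the sign of its occupation imbalance between the sides, computed with $o(N)$ vertices omitted. With probability $1-o(1)$:

- **(G1)** Each phase has probability at least $1/N$.
- **(G2)** Given phase $\pm$, every terminal assignment has probability within a factor two of its probability under the product law with marginals $x^\pm$ on $\mathcal T^+$ and $x^\mp$ on $\mathcal T^-$.

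We also need the following property, which holds with probability $1-o(1)$.

- **(G3)** Given phase $\pm$ and any terminal assignment, the expected imbalance is $\pm(2m_d(\lambda)+o(1))N$.

To derive it, consider first the union of matchings. The exponential rate of the expected weight of independent sets with prescribed side densities is maximized exactly at $(p^+,p^-)$ and $(p^-,p^+)$ [DFJ02, MWW09]. With high probability, the partition function attains this maximal rate [SS14, GSV16]. By Markov's inequality, densities at any fixed distance from these two points have Gibbs probability $e^{-\Omega(N)}$.

This conclusion survives changing $o(N)$ vertices and edges, which alters weights by $e^{o(N)}$ and densities by $o(1)$. It also survives conditioning on the phase and terminals, an event of probability $e^{-o(N)}$ by (G1) and (G2). This proves (G3).

### 6.2. The reduction

*Proof of Theorem 1.3.* We decide whether a graph $\Gamma$ has an independent set of size $k$, where $1\le k\le|V(\Gamma)|$.

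**One spin records the answer.** Add a vertex $z$ adjacent to all of $\Gamma$. For Boolean vectors $y$, consider
$$\mathcal E(y)=2\sum_{i\in V(\Gamma)}y_i+(2k-1)y_z-3k\sum_{ij}y_iy_j,$$
where the last sum is over edges of the enlarged graph. Its maximizers are independent sets. They all have $y_z=0$ on a YES instance and $y_z=1$ on a NO instance. Since $\mathcal E$ is integer-valued, the wrong value of $y_z$ loses at least one.

In spins $\sigma_i=2y_i-1$, this is an antiferromagnetic Ising energy with fields. Replace every edge by a path of odd length greater than $g$, with the same coupling on each new edge and no new fields. Maximizing over the new spins restores the original energy up to a constant. Let $Q$ be the resulting number of sites. All coefficients are $O(Q^2)$.

**Implementing the energy.** Let $N$ be a fixed power of $Q$ with $N^\vartheta\ge Q^7$. Use a gadget with parameter $N^2$ for $z$, and copies of one gadget with parameter $N$ for the other sites. Under the product laws in (G2), the following operations act on the phases.

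- Joining two gadgets by one $\mathcal T^+$–$\mathcal T^+$ edge and one $\mathcal T^-$–$\mathcal T^-$ edge contributes a factor proportional to $e^{-J\sigma_i\sigma_j}$, where
$$e^{2J}=\frac{(1-x^+x^-)^2}{(1-(x^+)^2)(1-(x^-)^2)}>1.$$
- Attaching a pendant vertex to a terminal in $\mathcal T^\mp$ contributes a factor proportional to $e^{\pm J'\sigma_i}$, where
$$e^{2J'}=\frac{1+\lambda(1-x^-)}{1+\lambda(1-x^+)}>1.$$

Repeat these operations on distinct terminals to match each coefficient of $Q^3\mathcal E$ within $O(1)$. The resulting graph $G$ has maximum degree $d$.

Edges inside gadgets switch sides, while connecting edges preserve them. An odd cycle in $G$ therefore uses an odd number of connecting edges. It projects to an odd closed walk in the subdivided graph, so its length exceeds $g$.

**Reading the answer.** By (G1) and (G2), the total weight of a phase vector $\sigma$ is proportional to
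$$\exp\{Q^3\mathcal E(\sigma)+O(Q^2+Q\log N)\}.$$
There are $2^Q$ phase vectors, so the gadget of $z$ has the correct phase with probability $1-o(1)$. It contains a $1-o(1)$ fraction of the $n$ vertices.

Let $\operatorname{imb}$ be its imbalance. By (G3), $\mathbb E_\mu\operatorname{imb}=\pm(m_d(\lambda)-o(1))n$, with the sign determined by the answer. This function is $1$-Lipschitz. A sampler with error $(m_d(\lambda)-\varepsilon)n$ thus has expected imbalance of the same sign and of magnitude at least $\varepsilon n/2$, for large $Q$. Averaging $O(\varepsilon^{-2})$ samples decides the instance. Hence $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$. ∎

## 7. Further questions

**The exact error on all graphs.** Is $w_d(\lambda)=m_d(\lambda)$ for every $\lambda>\lambda_c(d)$, assuming $\mathsf{NP}\ne\mathsf{RP}$? We prove this only to leading order near the threshold. At a fixed fugacity, our matching upper bound excludes short odd cycles.

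**The sharp constant at vanishing distance.** Can the constant of Theorem 1.2 be attained in polynomial time when $\delta$ tends to zero with $n$? Theorem 1.6 loses an absolute factor. Our lower bound is also proved only for fixed $\delta$.

**Other two-spin systems.** Does every antiferromagnetic two-spin system admit an analogue of the mark of strength $d-1$, and with it an analogue of Corollary 1.4?

## References

- [CCYZ25] X. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing at the uniqueness threshold. STOC 2025.
- [CE22] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.
- [CF24] X. Chen, W. Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. Preprint, 2024.
- [CFYZ21] X. Chen, W. Feng, Y. Yin, X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. FOCS 2021.
- [CZ23] X. Chen, X. Zhang. A near-linear time sampler for the Ising model with external field. SODA 2023.
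- [DFJ02] M. Dyer, A. Frieze, M. Jerrum. On counting independent sets in sparse graphs. SIAM J. Comput., 2002.
- [EMS22] A. El Alaoui, A. Montanari, M. Sellke. Sampling from the Sherrington–Kirkpatrick Gibbs measure via algorithmic stochastic localization. FOCS 2022.
- [FLN00] U. Feige, M. Langberg, K. Nissim. On the hardness of approximating NP witnesses. APPROX 2000.
- [GGSVY14] A. Galanis, Q. Ge, D. Štefankovič, E. Vigoda, L. Yang. Improved inapproximability results for counting independent sets in the hard-core model. Random Structures Algorithms, 2014.
- [GSV16] A. Galanis, D. Štefankovič, E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. Combin. Probab. Comput., 2016.
- [GSV20] A. Galanis, D. Štefankovič, E. Vigoda. The complexity of approximating averages on bounded-degree graphs. FOCS 2020.
- [HN98] O. Häggström, K. Nelander. Exact sampling from anti-monotone systems. Statist. Neerlandica, 1998.
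- [Hub04] M. Huber. Perfect sampling using bounding chains. Ann. Appl. Probab., 2004.
- [JLY26] Z. Ju, J. Liu, Y. Yin. Fine-grained complexity across the computational phase transition. arXiv:2611.02702.
- [LL15] J. Liu, P. Lu. FPTAS for #BIS with degree bounds on one side. STOC 2015.
- [LLY13] L. Li, P. Lu, Y. Yin. Correlation decay up to uniqueness in spin systems. SODA 2013.
- [MWW09] E. Mossel, D. Weitz, N. Wormald. On the hardness of sampling independent sets beyond the tree threshold. Probab. Theory Related Fields, 2009.
- [Sly10] A. Sly. Computational transition at the uniqueness threshold. FOCS 2010.
- [SS14] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. Ann. Probab., 2014.
- [SY13] D. Sheldon, N. E. Young. Hamming approximation of NP witnesses. Theory Comput., 2013.
- [Wei06] D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.
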